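# Selective Auto-labeling under Unknown Covariate Shift: A Characterization for Weights of Bounded Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective auto-labeling uses $n$ human labels to release machine labels whose false labeling rate (FLR) is at most $\alpha$. This guarantee can fail once a user filters or reweights the released data. We ask for which families of covariate shifts one selected set can control the FLR under every shift. We assume a known unlabeled pool and a uniformly sampled calibration set. Weights may vanish, and the nonzero values of each weight function lie within a factor $\Gamma$.

The answer is given by the *shift dimension*, a scale-sensitive dimension of the conic hull of the family. We give a procedure with distribution-free, finite-sample FLR control under every shift. It retains any region from a class of VC dimension $d$ on which the error probability is at most $\alpha-\delta$, up to expected mass $O((D+d)\log^6(3\Gamma n)/(\delta^6n))$. Here $D\ge1$ bounds the shift dimension at a scale proportional to $\delta$. Conversely, for every family, scale $\gamma$ and $\zeta>0$, order $\dim_\gamma^{1-\zeta}$ labels are necessary when $\delta$ and the permitted loss are small enough. Thus a labeling budget independent of the pool suffices at all accuracies exactly when the shift dimension is finite at every scale. The results are information-theoretic.

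## 1 Introduction

An auto-labeled dataset is built once and used many times. One user evaluates on a single subject, another upweights long questions, and a third matches the data to a deployment population. Each user experiences the error rate under their own weighting, which the curator does not know. A small average error rate need not protect any of them.

Huang et al. [1] introduced Conformal Labeling, which controls the FLR when calibration and test data are identically distributed. They observe that the FLR can exceed its target on a subgroup and under distribution shift. They treat disjoint groups separately and leave robustness to covariate shift open. Other methods control the same error measure for one specified shift [3] or one partition [4]. For prediction sets, coverage is available over finite-dimensional linear families of shifts [6]. These results do not say which families admit FLR control or how many human labels a family requires.

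In this work, we address both questions for arbitrary families of weights of bounded range. Our procedure, **Trim-and-Repair**, shrinks the accepted set in rounds and releases the set from a random round. In any round where a user's error rate is too high, that user loses a corresponding fraction of their remaining weight in expectation. These fractions sum to at most a logarithm, so a random round is safe.

The main difficulty is to show that little reliable data is lost. We prove that if the shift dimension is $D$, then discarding mass $\widetilde O(D/n)$ makes all users' weighted errors estimable at once. A direct combination of a sensitivity bound with a covering bound would give $D^2/n$.

Our contributions are as follows.

- **A procedure for every family.** Trim-and-Repair controls the FLR in finite samples for all weights of range at most $\Gamma$. At fixed slack $\delta$, its loss on pointwise reliable regions is $\widetilde O((D+d)/n)$, with polylogarithmic dependence on $\Gamma$. A variant competes with regions that are reliable only on average, under a stability condition that cannot be dropped.
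- **A converse for every family.** At sufficiently small slack, almost linearly many labels in the shift dimension are necessary. Together, the two bounds characterize the bounded-range families that can be certified.
- **Consequences.** Linear shifts with $p$ parameters need $p$ labels up to logarithmic factors, whereas log-linear shifts with $p=\ln\Gamma$ parameters can need $\Gamma^{\Omega(1)}$. For arbitrary overlapping groups, we determine the worst-case loss up to logarithmic factors when $\alpha\le1/4$ and $\delta,d$ are fixed.

## 2 Preliminaries

**Selective auto-labeling under shift.** A pool $\Omega$ consists of $N$ items with known features in a space $\mathcal X$. Features may repeat. Let $\mu$ be the uniform distribution on $\Omega$, and write $\mu(f)$ for the mean of $f$. The machine label of item $x$ is wrong with an unknown probability $\eta(x)\in[0,1]$.

The calibration set consists of $n\geq 1$ i.i.d. pairs $(X_i,E_i)$, where $X_i\sim\mu$ and $E_i\mid X_i\sim\mathrm{Bernoulli}(\eta(X_i))$. A procedure sees the pool and the calibration set and returns a possibly randomized set $R\subseteq\Omega$. When $\eta$ is $\{0,1\}$-valued, this describes a fixed dataset in which $n$ randomly drawn labels are checked.

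A *shift family* $\mathcal W$ is a set of functions $w:\mathcal X\to[0,\infty)$. Define

$$
\mathrm{FLP}_w(R)=\frac{\mu(w\eta\mathbf 1_R)}{\mu(w\mathbf 1_R)},\qquad \mathrm{FLR}_w=\mathbb E\,\mathrm{FLP}_w(R),
$$

with $0/0=0$. A procedure is **valid** if $\mathrm{FLR}_w\le\alpha$ for every $w\in\mathcal W$ and every $\eta$, where $\alpha\in(0,1)$.

Taking $w=\mathbf 1_G$ gives the FLR within a group $G$. For general $w$, draw an independent test set from the distribution proportional to $w\mu$ and accept the points in $R$. Given $R$, each accepted label is wrong with probability $\mathrm{FLP}_w(R)$. The FLR of [1] on this shifted test set is therefore at most $\mathrm{FLR}_w$.

The *range* of $w$ is the ratio of its largest to its smallest nonzero value. An indicator has range 1, however small its group is. We measure the loss of a procedure by the mass of reliable data it rejects, under the unshifted distribution $\mu$.

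**Limitations of direct approaches.** A group of mass much smaller than $1/n$ usually contains no calibration point, so all its labels could be wrong. It is natural to delete every such group. However, deletion changes the denominator of every other user's FLP and creates new small groups. For the nested groups $\{x\le t\}$ on a large ordered pool, repeating the deletion until no small group remains removes the entire pool.

## 3 Method

### 3.1 Trim-and-Repair

Let $\mathcal W^+$ be the set of finite nonnegative combinations of members of $\mathcal W$, including zero.

**Definition 3.1 (Shift dimension).** Let $\gamma\in(0,1]$. A finite set $S\subseteq\mathcal X$ is *$\gamma$-shattered* if, for every $T\subseteq S$, some $w\in\mathcal W^+$ satisfies $w\ge1+\gamma$ on $T$ and $w\le1$ on $S\setminus T$. The shift dimension $\dim_\gamma(\mathcal W)$ is the supremum of the sizes of such sets.

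This is a scale-sensitive dimension in the sense of [12], applied to the conic hull.

The procedure takes a slack $\delta\in(0,\alpha]$, a range bound $\Gamma\geq1$, and a nonempty class $\mathcal A$ of candidate regions with VC dimension $d$. For example, the sublevel sets of one uncertainty score have $d\le1$. Put

$$
\Delta=\delta/4,\qquad a=\alpha-3\Delta,\qquad L=2+\ln(\Gamma n),\qquad J=\lceil L/\Delta\rceil .
$$

Let $\mathcal N\subseteq\mathcal A$ be a smallest $1/n$-net for the distance $\mu(A\triangle A')$. Throughout, $C$ denotes absolute constants.

**Trimming without labels.** The normalized users of a set $R$ are

$$
\mathcal V(R)=\{w\mathbf 1_R:\ w\in\mathcal W^+,\ \mu(w\mathbf 1_R)\le1\}.
$$

For a batch size $1\le b\le n$ and a parameter $\ell\ge L$, set $B=\Delta^2b/(100\ell)$. Define $\mathrm{Trim}_{b,\ell}(R)$ to be a largest $R'\subseteq R$ such that

$$
v\le B\text{ on }R'\text{ for all }v\in\mathcal V(R),\qquad
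\mathbb E\sup_{v\in\mathcal V(R)}\frac1b\sum_{i=1}^b\sigma_i\,(v\mathbf 1_{R'})(X_i)\le\frac\Delta8. \tag{1}
$$

Here $X_i\sim\mu$ and the $\sigma_i$ are uniform signs, all independent. The empty set satisfies (1), and the definition uses no labels. The excess error of a user, and its estimate from a fresh batch, are

$$
f(v)=\mu\big(v(\eta-a)\mathbf 1_{R'}\big),\qquad
\hat f(v)=\frac1b\sum_{i=1}^b(E_i-a)(v\mathbf 1_{R'})(X_i). \tag{2}
$$

**Repairing with labels.** Extend functions on $R'$ by zero, and define

$$
\begin{aligned}
\mathcal P&=\{p\in[0,1]^{R'}:\ \mu(v(p-a)\mathbf 1_{R'})\ge\hat f(v)-\Delta\ \text{ for all }v\in\mathcal V(R)\},\\
\Psi&=\{\psi\in[0,1]^{R'}:\ \mu(v\psi)\ge\hat f(v)-\Delta\ \text{ for all }v\in\mathcal V(R)\}.
\end{aligned}
$$

The set $\mathcal P$ contains the plausible error functions. The set $\Psi$ contains the deletion probabilities that take enough weight from every user with a high estimated error.

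If $\mathcal P\ne\emptyset$, then for every function $\omega\ge0$ there is a $\psi\in\Psi$ with

$$
\mu\big(\omega\psi(p-a)\big)\ge0\qquad\text{for all }p\in\mathcal P. \tag{3}
$$

Indeed, for each $p\in\mathcal P$, the function $\mathbf 1\{p>a\}$ is at least $p-a$. It therefore belongs to $\Psi$, and it makes the left side of (3) nonnegative. Both sets are compact and convex, so the minimax theorem gives one $\psi$ for all $p$. We use a second batch to direct $\omega$ toward candidate regions that are losing correct labels.

> **Algorithm 1: Trim-and-Repair**
>
> Set $b=\lfloor n/(2J)\rfloor$ and $R_0=\Omega$. If $b=0$, return $\emptyset$. For $t=0,\dots,J-1$:
>
> **Step 1: Trim.** Let $R'=\mathrm{Trim}_{b,L}(R_t)$.
>
> **Step 2: Estimate.** Use $b$ fresh labels to form $\hat f,\mathcal P,\Psi$ with $R=R_t$.
>
> **Step 3: Repair.** If $\mathcal P=\emptyset$, set $\bar\psi=\mathbf 1_{R'}$. Otherwise set $Q_0(A)=1$ for $A\in\mathcal N$. For $i=1,\dots,b$, choose $\psi_i\in\Psi$ satisfying (3) with $\omega_i=\sum_{A\in\mathcal N}Q_{i-1}(A)\mathbf 1_A$. Then take a fresh pair $(X,E)$ and update
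> $$Q_i(A)=Q_{i-1}(A)\Big(1+\tfrac\Delta2(a-E)\psi_i(X)\mathbf 1_A(X)\Big).$$
> Set $\bar\psi=b^{-1}\sum_i\psi_i$.
>
> **Step 4: Delete.** Obtain $R_{t+1}$ from $R'$ by deleting each $x$ independently with probability $\bar\psi(x)$.
>
> **Return** $R=R_T$, where $T$ is independent and uniform on $\{0,\dots,J-1\}$.

### 3.2 Theoretical Analysis

We begin with validity, which requires no bound on either dimension. All proofs are in Appendix A.

**Theorem 3.2 (Finite-sample FLR control).** For every pool, every $\eta$, and every $w\in\mathcal W^+$ whose range on the pool is at most $\Gamma$, Algorithm 1 satisfies

$$
\mathbb E\big(\mathrm{FLP}_w(R)-(\alpha-\Delta)\big)_+\le L/J\le\Delta .
$$

In particular, $\mathrm{FLR}_w\le\alpha$.

**Theorem 3.3 (Retention of reliable labels).** Let $D=\max\{1,\dim_{\delta/4000}(\mathcal W)\}$. For every $A\in\mathcal A$ on which $\eta\le\alpha-\delta$, Algorithm 1 satisfies

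$$
\mathbb E\,\mu(A\setminus R)\le\frac{C(D+d)L^6}{\delta^6\,n}.
$$

*Remark.* The bound does not depend on $N$, and the algorithm does not need to know $D$. Nothing is assumed about $\eta$ outside $A$. If $\mathcal A$ consists of the sublevel sets of the oracle score identified in [1], we may take $A=\{\eta\le\alpha-\delta\}$.

The next result shows that the shift dimension is an obstruction for every procedure.

**Theorem 3.4 (Lower bound for every family).** Fix $\gamma\in(0,1]$, $\alpha_0\in(0,1)$ and an integer $K\ge1$. There is $c=c(\gamma,\alpha_0,K)>0$ with the following property. Let $\mathcal W$ be any family and $k\le\dim_\gamma(\mathcal W)$ an integer. Suppose that

$$
\alpha\le\alpha_0+c,\qquad n\le c\,k^{K/(K+1)}.
$$

Then there are arbitrarily large pools on which every valid procedure has $\mathbb E\mu(R)\le1-c$ for some $\eta$ that is at most $\alpha_0$ everywhere.

*Remark.* Validity is required only for members of $\mathcal W$. The conic hull governs the cost even if no user ever mixes two shifts.

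Call $\mathcal W$ *certifiable* if, for all $0<\delta<\alpha<1$ and $\varepsilon>0$, there is an $n$ with the following property. On every pool, some valid procedure using $n$ labels has $\mathbb E\mu(R)\ge1-\varepsilon$ whenever $\eta\le\alpha-\delta$ everywhere.

**Corollary 3.5 (Characterization).** Suppose every member of $\mathcal W$ has range at most $\Gamma<\infty$. Then $\mathcal W$ is certifiable if and only if $\dim_\gamma(\mathcal W)<\infty$ for all $\gamma\in(0,1]$.

Sufficiency follows from Theorems 3.2 and 3.3 with $\mathcal A=\{\Omega\}$. Necessity follows from Theorem 3.4 by taking $k$ large.

For a family of groups, the *star number* $s$ is the largest number of points such that each lies in a group containing none of the others. This is the star number of [13] centered at the empty set. It is called non-redundancy in [14].

**Proposition 3.6 (Both terms are necessary).** Let $\alpha\le1/4$.

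(a) For every family of group indicators with star number $s\ge2$, there is a pool on which every valid procedure has $\mathbb E\mu(\Omega\setminus R)\ge\min\{s-1,n\}/(64n)$ when $\eta\equiv0$.

(b) For every $d\ge1$, there are a pool, a single weight function and a class $\mathcal A$ of VC dimension at most $d$ with the following property. Every valid procedure has $\mathbb E\mu(A\setminus R)\ge\min\{d,n\}/(64n)$ for some $\eta$ and some error-free $A\in\mathcal A$.

### 3.3 Choice of benchmark

Theorem 3.3 concerns regions that are reliable at every point. Conformal Labeling can also accept doubtful labels by averaging them with very good ones. Under shift, we can compete with such a selection if its reliability does not rest on a tiny set of items.

Call $A$ *$\rho$-stable* if $\mathrm{FLP}_w(A')\le\alpha-\delta$ for all $w\in\mathcal W$ and all $A'\subseteq A$ with $\mu(A\setminus A')\le\rho$.

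The following variant, **Trim-and-Test**, uses all $n$ labels as one batch. Set $\ell=L+\ln(J|\mathcal N|)$. For each $A\in\mathcal N$, form the chain $A_0=A$, $A_{t+1}=\mathrm{Trim}_{n,\ell}(A_t)$. Say that $A$ *passes* if, for every $t<J$, the estimate (2) with $R'=A_{t+1}$ satisfies $\hat f(v)\le\Delta$ for all $v\in\mathcal V(A_t)$. Choose a largest passing $A$ and return $A_T$, with $T$ as before. If none passes, return $\emptyset$.

**Theorem 3.7 (Regions that are reliable on average).**

(a) Trim-and-Test has $\mathrm{FLR}_w\le\alpha$ for every $\eta$ and every $w\in\mathcal W^+$ of range at most $\Gamma$. Let $\rho=CD(d+1)L^5/(\delta^5n)$, with $D$ as in Theorem 3.3. Then $\mathbb E\mu(R)\ge\mu(A)-\rho$ for every $\rho$-stable $A\in\mathcal A$.

(b) Stability cannot be omitted. For every $n$ and $\alpha\le1/8$, there are a pool, two weights of range at most $24n$, and an $\eta$ such that $\mathrm{FLP}_w(\Omega)\le\alpha/2$ for both weights, yet every valid procedure has $\mathbb E\mu(R)\le3/4$.

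*Remark.* With no shift, a region $A$ with average error at most $\alpha-2\delta$ is $\delta\mu(A)$-stable. Part (a) therefore includes the usual comparison with a best score threshold, up to the slack.

## 4 Examples

**Proposition 4.1.** The following bounds hold for every $\gamma\in(0,1]$.

| Shift family | Shift dimension |
|---|---|
| Nonnegative functions in a $p$-dimensional linear space | $\dim_\gamma\le p$ |
| Nonnegative nondecreasing functions of one feature | $\dim_\gamma\le1$ |
| Group indicators with star number $s\ge1$ | $s\le\dim_\gamma\le Cs\gamma^{-2}\log^6(2s/\gamma)$ |
| Tilts $e^{\theta\cdot x}$ on $\{\pm1\}^p$, with $\max_i\lvert\theta_i\rvert\le1/2$ and $p\ge6$ | $\dim_\gamma\ge e^{p/8}$ |

**Linear and log-linear shifts have different costs.** At fixed slack, loss and $d$, linear shifts of range at most $\Gamma$ need $p\cdot\mathrm{polylog}(2p\Gamma)$ labels. The tilts in the last row also have $p$ parameters, and their range is at most $\Gamma=e^p$. Theorem 3.4 with $K=1$ shows that they need $\Omega(\Gamma^{1/16})$ labels at small enough slack and loss.

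**The star number determines the cost of overlapping groups.** Fix $\alpha\le1/4$, $\delta$ and $d$, and assume $\Omega\in\mathcal A$. For every family of groups with $s\ge2$, the optimal worst-case loss in Theorem 3.3 is $\min\{s/n,1\}$ up to logarithmic factors. No minimum group size is needed.

**Cutoffs can be certified, but windows cannot.** One-sided cutoffs on $p$ features form $2p$ nested chains, so $s\le2p$. Intervals on the line have $s=\infty$, although their VC dimension is 2.

## 5 Related work

**Conformal inference.** Conformal Labeling [1] builds on conformal selection [2]. Weighted conformal selection [3] treats one specified covariate shift, and Sun and Xia [4] control error rates over a partition of the predicted classes. Barber et al. [5] and Gibbs et al. [6] study coverage over families of groups and shifts. Our formulation adapts their viewpoint to the FLR. Aldirawi and Guo [7] control monotone risks on overlapping groups. For coverage and monotone risks, enlarging a prediction set harms no group's guarantee. For the FLR, rejecting an item can harm every user who relied on it.

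**Learning under shift.** Multicalibration [8] and universal adaptability [9] give additive accuracy over a class of reweightings. The FLR requires accuracy relative to a user's accepted weight, which can be arbitrarily small. Goldwasser et al. [10] use abstention to handle arbitrary test inputs when labels are described by a VC class. We restrict the shifts and leave the error function arbitrary. The repair step adapts the minimax method of online multivalid learning [11].

**Sparsification.** The closest technical work is the decomposition theorem of Brakensiek and Guruswami [14], which gives near-linear sparsifiers for set systems; see also [15]. Lemma A.3 is a real-valued analogue for uniform sampling. Its use of minimax duality and independent copies follows their strategy. In place of their entropy argument, we recover the private parts of many functions from logarithmically many sums, as in group testing. We also use sensitivities [16], disambiguation of partial concepts [17], and an offset Rademacher bound [18].

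## 6 Conclusion

For weights of bounded range, finiteness of the shift dimension decides whether a labeling budget independent of the pool can protect every downstream user. The sufficient budget is nearly linear in this dimension and polylogarithmic in the range.

**Limitations.** The procedures are not computationally efficient in general. We report no experiments, and the constants and powers of $\delta$ and $L$ are not optimized. The general upper and lower bounds use the dimension at different scales. Each guarantee concerns a weight function fixed independently of the calibration draw and the procedure's randomness. Retention is measured under the original distribution, so a highly concentrated user may receive no labels. Label shift is not covered.

## Appendix A: Proofs

We use symmetrization and the contraction principle. The latter says that multiplying coordinates by fixed numbers in $[-1,1]$ does not increase an expected Rademacher supremum. We also use two published bounds.

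- **Haussler [20].** We have $|\mathcal N|\le e(d+1)(2en)^d$. Hence $\ln|\mathcal N|\le C(d+1)L$.
- **Bousquet [19].** Let $Z$ be the supremum of empirical means, on $b$ i.i.d. observations, over a separable class of centered functions bounded in absolute value by $U$ and with variance at most $V$. With probability at least $1-e^{-y}$,
$$Z\le\mathbb EZ+\sqrt{2y(V+2U\,\mathbb EZ)/b}+Uy/(3b).$$

### A.1 Properties of trimming

In this subsection, $\gamma=\Delta/1000$ and $D=\max\{1,\dim_\gamma(\mathcal W)\}$. We assume $D<\infty$ in Lemmas A.1–A.3. We write $\mathcal V=\mathcal V(R)$ and use $\mu_b$ for an empirical mean on $b$ points.

**Lemma A.1.** The set $H=\{x\in R:\sup_{v\in\mathcal V}v(x)>B\}$ has $\mu(H)\le12D/B$.

*Proof.* For each $x\in H$, choose $u_x\in\mathcal W^+$ with $u_x(x)=1$ and $\mu(u_x\mathbf 1_R)\le1/B$. Suppose $\mu(H)>12D/B$. Draw $x_1,\dots,x_{2D+2}$ independently from $\mu(\cdot\mid H)$. For each $j$,

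$$
\mathbb E\sum_{i\ne j}u_{x_i}(x_j)\le\frac{2D+1}{B\mu(H)}\le\frac14.
$$

By Markov's inequality, some realization has $D+1$ indices $j$ for which this sum is at most $1/2$. Their features are distinct, since a repetition contributes 1. For any subset $T$ of these indices, $2\sum_{i\in T}u_{x_i}$ is at least 2 at the points indexed by $T$ and at most 1 at the others. Thus $D+1$ points are $\gamma$-shattered, a contradiction. ∎

**Lemma A.2 (Disambiguation [17]).** For a set $U$ of at most $m$ items, there is a family $\mathcal D$ of subsets of $U$ with $\ln|\mathcal D|\le2D\ln^2(m+1)$ and the following property. For every $u\in\mathcal W^+$ and $t>0$, some $H\in\mathcal D$ satisfies

$$
U\cap\{u\ge(1+\gamma)t\}\subseteq H\subseteq\{u>t\}.
$$

*Proof.* We recall the argument of [17]. Each pair $(u,t)$ defines a partial labeling, equal to 1 where $u\ge(1+\gamma)t$ and 0 where $u\le t$. These labelings shatter at most $(m+1)^D$ subsets. For any class of partial labelings and any point, the subclasses labeling that point 0 and 1 have shattered-set counts whose sum is at most the count of the class.

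Fix a target labeling and scan $U$ in a fixed order. At each point, predict the label whose subclass has the larger count. If the target has the opposite label, record a mistake and restrict the class to that label. Each mistake at least halves the count, so there are at most $D\log_2(m+1)$ mistakes. The corrected predictions extend the target and are determined by the locations of the mistakes. There are at most $(m+1)^{D\log_2(m+1)}$ possibilities. ∎

**Lemma A.3 (Cost of trimming).** For every $R$,

$$
\mu\big(R\setminus\mathrm{Trim}_{b,\ell}(R)\big)\le\frac{CD}{b}\Big(\frac{L^4}{\Delta^4}+\frac{\ell}{\Delta^2}\Big).
$$

*Proof.* Let $R^\circ=R\setminus H$, with $H$ from Lemma A.1. Put $M=\gamma^4b/(C_0DL^4)$ for a sufficiently large absolute constant $C_0$. If $M<1$, the asserted bound is trivial, so assume $M\ge1$. Let

$$
\Phi=\{\phi\in[0,1]^{R^\circ}:\ \mu(\phi)\ge\mu(R^\circ)-1/M\}.
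$$

We claim that some $\phi\in\Phi$ satisfies

$$
\mathbb E\sup_{v\in\mathcal V}\frac1b\sum_{i=1}^b(\sigma_i-25\gamma)(\phi v)(X_i)\le\gamma. \tag{4}
$$

*Step 1: Fix a selector.* The sample $Z=(X_i,\sigma_i)_{i\le b}$ takes finitely many values. The left side of (4) is the supremum, over maps $Z\mapsto v(Z)\in\mathcal V$, of an expression bilinear in $\phi$ and the map. These maps form a convex set, and $\Phi$ is compact and convex. By the minimax theorem, it suffices to fix one map and find a suitable $\phi$ for it.

Write $v=v(Z)$ and $\bar v=\mathbb Ev$. Choose

$$
\phi=\mathbf 1\{x\in R^\circ,\ \bar v(x)\le M\}.
$$

Since $\mu(\bar v)\le1$, we have $\phi\in\Phi$. For $\lambda>0$, define

$$
F_\lambda=\{\phi=1,\ v>\lambda\},\qquad g(\lambda)=\mathbb E\mu_b(F_\lambda).
$$

As $\phi v\le B$, we have $\phi v=\int_0^B\mathbf 1_{F_\lambda}\,d\lambda$.

*Step 2: Recover many level sets from a few sums.* Fix $\lambda\in(0,B]$ and set $k=k(\lambda)=\lceil\gamma^2\lambda/M\rceil$, so that $k\le b$. Take independent copies $(Z_j,v_j)$, $j\le k$, with observations $(X_{ji},\sigma_{ji})$ and level sets $F_\lambda^j$.

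Let $q=\lceil64\ln(2k)\rceil$. There are sets $I_1,\dots,I_q\subseteq[k]$ such that, for every $j\ne l$, at least $q/8$ of them contain $l$ and omit $j$. Indeed, uniformly random sets fail with probability at most $k^2e^{-q/32}<1$, by Hoeffding's inequality. Fix such sets and put

$$
W=\sum_jv_j,\qquad W_r=\sum_{l\in I_r}v_l,\qquad O_j=W-v_j.
$$

With an empty maximum read as zero, we have pointwise

$$
O_j/8\le\max_{r:\,j\notin I_r}W_r\le O_j. \tag{5}
$$

Apply Lemma A.2 to the set $U$ of all sampled items lying in $R$. On $U$, the functions $W$ and $W_r$ agree with members of $\mathcal W^+$. We can therefore choose $H_0,\dots,H_q\in\mathcal D$ such that, within $U$,

$$
\{W\ge\lambda\}\subseteq H_0\subseteq\{W>(1-\gamma)\lambda\},\qquad
\{W_r\ge2\gamma\lambda\}\subseteq H_r\subseteq\{W_r>\gamma\lambda\}.
$$

Define

$$
P_j=\big(\{\phi=1\}\cap H_0\big)\setminus\bigcup_{r:\,j\notin I_r}H_r,
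\qquad \kappa=1-17\gamma.
$$

By (5), points of $P_j$ have $O_j\le16\gamma\lambda$, and hence $v_j>\kappa\lambda$. Conversely, a point with $O_j\le\gamma\lambda$ lies in none of the removed sets. Thus

$$
U\cap F^j_\lambda\cap\{O_j\le\gamma\lambda\}\subseteq P_j\subseteq F^j_{\kappa\lambda}. \tag{6}
$$

The function $O_j$ is independent of $Z_j$. At any point with $\phi=1$, Markov's inequality gives

$$
\mathbb P(O_j>\gamma\lambda)\le\frac{(k-1)M}{\gamma\lambda}\le\gamma.
$$

By (6), the expected fraction of batch $j$ on which $P_j$ and $F^j_\lambda$ disagree is therefore at most

$$
\gamma g(\lambda)+g(\kappa\lambda)-g(\lambda). \tag{7}
$$

*Step 3: Apply one maximal inequality to all copies.* Condition on all the $X_{ji}$. The array $y_{ji}=\mathbf 1_{P_j}(X_{ji})$ is determined by $H_0,\dots,H_q$. It lies in a set $\mathcal Y$ that does not depend on the signs and satisfies

$$
\ln|\mathcal Y|\le(q+1)\ln|\mathcal D|\le CDL^3.
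$$

For a fixed binary array with $|y|$ ones, $\mathbb E\exp(2\gamma\langle\sigma,y\rangle-2\gamma^2|y|)\le1$. Jensen's inequality gives

$$
\mathbb E\max_{y\in\mathcal Y}\big(\langle\sigma,y\rangle-\gamma|y|\big)\le\frac{\ln|\mathcal Y|}{2\gamma}.
$$

By (6), our array has $\mathbb E|y|\le kb\,g(\kappa\lambda)$. Divide by $kb$, add the disagreement bound (7), and use that the copies have the same law. This yields

$$
\mathbb E\frac1b\sum_i\sigma_i\mathbf 1_{F_\lambda}(X_i)
\le(1+\gamma)g(\kappa\lambda)-(1-\gamma)g(\lambda)+\frac{CDL^3}{\gamma b\,k(\lambda)}.
$$

We integrate over $\lambda\in(0,B]$, using

$$
\int_0^Bg(\lambda)\,d\lambda=\mathbb E\mu_b(\phi v),\qquad
\frac{1+\gamma}{\kappa}-(1-\gamma)\le25\gamma,\qquad
\int_0^B\frac{d\lambda}{k(\lambda)}\le\frac{M(1+\ln b)}{\gamma^2}.
$$

The result is

$$
\mathbb E\frac1b\sum_i(\sigma_i-25\gamma)(\phi v)(X_i)\le\frac{CDL^4M}{\gamma^3b}\le\gamma
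$$

for large enough $C_0$. This proves (4).

*Step 4: Round.* Take $\phi\in\Phi$ satisfying (4), and put

$$
\mathfrak R=\mathbb E\sup_{v\in\mathcal V}\frac1b\sum_i\sigma_i(\phi v)(X_i).
$$

Symmetrization gives $\mathbb E\sup_v\mu_b(\phi v)\le1+2\mathfrak R$. Hence $\mathfrak R\le\gamma+25\gamma(1+2\mathfrak R)$, which implies $\mathfrak R\le52\gamma$.

Let $R'=\{\phi\ge1/2\}$. By contraction, its Rademacher average is at most $2\mathfrak R\le104\gamma\le\Delta/8$. Since $R'\subseteq R^\circ$, it satisfies both parts of (1). Finally, $\mu(R\setminus R')\le12D/B+2/M$, which is the claimed bound. ∎

The next two lemmas hold for every family.

**Lemma A.4 (Accuracy).** Let $R'=\mathrm{Trim}_{b,\ell}(R)$. For each $v\in\mathcal V$, we have $\mathbb E|\hat f(v)-f(v)|\le\Delta$. Moreover, with probability at least $1-2e^{-2\ell}$,

$$
\sup_{v\in\mathcal V}|\hat f(v)-f(v)|\le2\Delta/3.
$$

*Proof.* Each summand in (2) is bounded in absolute value by $B$ and has second moment at most $\mu(v^2\mathbf 1_{R'})\le B$. The first claim follows from $\sqrt{B/b}\le\Delta$.

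By symmetrization, contraction and (1), each one-sided supremum has expectation at most $\Delta/4$. Apply Bousquet's inequality with $U=2B$, $V=B$ and $y=2\ell$. Except with probability $e^{-2\ell}$, that supremum is at most

$$
\Delta/4+\Delta/5+\Delta^{3/2}/5+\Delta^2/75\le2\Delta/3 .
$$

A union bound over the two signs completes the proof. ∎

**Lemma A.5 (Total fraction lost).** Suppose $R_{t+1}\subseteq\mathrm{Trim}_{b,\ell}(R_t)$ for all $t$, and let $w\in\mathcal W^+$ have range at most $\Gamma$ on the pool. Set $m_t=\mu(w\mathbf 1_{R_t})$. Define $\beta_t=1-m_{t+1}/m_t$ if $m_t>0$, and $\beta_t=0$ otherwise. Then $\sum_t\beta_t\le L$.

*Proof.* Scale $w$ so that its nonzero values lie in $[1,\Gamma]$. If $0<m_t<1/n$, then $w\mathbf 1_{R_t}/m_t\in\mathcal V(R_t)$ exceeds $n\ge B$ throughout its support. In that case $m_{t+1}=0$.

Steps with $m_{t+1}\ge1/n$ contribute at most $\sum\ln(m_t/m_{t+1})\le\ln(\Gamma n)$. At most two other steps have $m_t>0$, and each contributes at most 1. ∎

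### A.2 Proof of Theorem 3.2

Assume $b\ge1$, since the empty output satisfies the claim. Condition on the history $\mathcal F_t$ before round $t$. If $m_t>0$, let $v=w\mathbf 1_{R_t}/m_t$. Then

$$
\mathrm{FLP}_w(R_t)-a=\mu\big(v(\eta-a)\big)\le\mu(v\mathbf 1_{R_t\setminus R'})+f(v). \tag{8}
$$

If $\mathcal P=\emptyset$, then $f(v)\le\mu(v\mathbf 1_{R'})=\mu(v\bar\psi)$. Otherwise $\bar\psi\in\Psi$, by convexity. In both cases,

$$
f(v)\le\mu(v\bar\psi)+\Delta+|\hat f(v)-f(v)|.
$$

The deletion rule gives $\mathbb E[\beta_t\mid\mathcal F_t]=\mu(v\mathbf 1_{R_t\setminus R'})+\mathbb E[\mu(v\bar\psi)\mid\mathcal F_t]$. Lemma A.4 now implies

$$
\big(\mathrm{FLP}_w(R_t)-a-2\Delta\big)_+\le\mathbb E[\beta_t\mid\mathcal F_t].
$$

This also holds when $m_t=0$. Take expectations, average over $t<J$, and apply Lemma A.5. Since $a+2\Delta=\alpha-\Delta$, the theorem follows. ∎

### A.3 Proof of Theorem 3.3

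The bound is trivial if $D=\infty$ or $n<2J$. Otherwise $b\ge n/(4J)$. Choose $A'\in\mathcal N$ with $\mu(A\triangle A')\le1/n$.

Consider one round. By Lemma A.4, the restriction of $\eta$ to $R'$ belongs to $\mathcal P$ except with probability at most $n^{-2}$. Condition on a history through Step 2 for which it does. By (3), the conditional expected increment of $\sum_{A''\in\mathcal N}Q_i(A'')$ is

$$
\tfrac\Delta2\,\mu\big(\omega_i\psi_i(a-\eta)\big)\le0.
$$

All $Q_i$ are positive. Hence $\mathbb EQ_b(A')\le|\mathcal N|$, and so $\mathbb E\ln Q_b(A')\le\ln|\mathcal N|$.

At update $i$, put $y=(a-E)\psi_i(X)\mathbf 1_{A'}(X)$. We have $a-\eta\ge\Delta$ on $A$ and $a-\eta\ge\Delta-1$ everywhere. Conditionally on the preceding updates,

$$
\mathbb Ey\ge\Delta\,\mu(\psi_i\mathbf 1_{A'})-1/n,\qquad
\mathbb Ey^2\le\mu(\psi_i\mathbf 1_{A'}).
$$

Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

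$$
\mathbb E\ln\Big(1+\frac\Delta2y\Big)\ge\frac{\Delta^2}{4}\mu(\psi_i\mathbf 1_{A'})-\frac{\Delta}{2n}.
$$

Sum over $i$ and pass from $A'$ to $A$. Including the exceptional event, the expected mass of $A$ removed in Step 4 is at most

$$
\frac{4\ln|\mathcal N|}{\Delta^2b}+\frac{2}{\Delta n}+\frac1n+\frac1{n^2}
\le\frac{C(d+1)L}{\Delta^2b}.
$$

By Lemma A.3, Step 1 removes mass at most $CDL^4/(\Delta^4b)$. Sum both bounds over the $J$ rounds. The theorem follows from $R\supseteq R_J$ and $J/b\le16L^2/(\Delta^2n)$. ∎

### A.4 Proof of Theorem 3.4

**Lemma A.6.** Suppose $S$ is $\gamma$-shattered and $\sum_{x\in S}z_xw(x)\le0$ for all $w\in\mathcal W$. Then $\sum_xz_xu_x\le0$ for all $u\in[1,1+\gamma]^S$.

*Proof.* The hypothesis extends to $\mathcal W^+$. A shattering function $w$ for $T=\{x:z_x>0\}$ satisfies $z_xu_x\le z_xw(x)$ for every $x$. ∎

*Step 1: Two priors with equal moments.* Let $p_0,\dots,p_K$ be the Lagrange polynomials for the nodes $t_j=\alpha_0(1-j/K)$. For $0<h<\min\{\alpha_0,1-\alpha_0\}$, let $\nu$ be uniform on $\{\alpha_0-h,\alpha_0+h\}$. Define a signed measure $\tau$ on the nodes by

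$$
\tau(\{t_j\})=\int p_j\,d\nu=\mathbf 1\{j=0\}+O(h^2).
$$

The implied constant depends only on $\alpha_0$ and $K$. By interpolation, $\tau$ and $\nu$ have the same moments of orders $0,\dots,K$.

Write $\tau=\tau^+-\tau^-$, and let $m=1+O(h^2)$ be the mass of $\tau^+$. The probability measures

$$
\pi_0=\tau^+/m,\qquad\pi_1=(\nu+\tau^-)/m
$$

have the same first $K$ moments, and $\pi_0$ is supported on $[0,\alpha_0]$. With $u(t)=1+\gamma\mathbf 1\{t>\alpha_0\}$,

$$
g:=\int u(t)(t-\alpha_0)\,d\pi_1(t)=\gamma h/2+O(h^2).
$$

Fix $h$ small enough that $g>0$, and set $c=g/6<1$.

*Step 2: Validity forces rejection under the second prior.* Let $S$ be a $\gamma$-shattered set of size $k$. Form the pool from equally many copies of each point, and let $\eta$ equal $\eta_x$ on the copies of $x$. Write $r_x$ for the fraction of those copies that is accepted.

For every $w\in\mathcal W$, validity implies

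$$
\mathbb E\mu(w\eta\mathbf 1_R)\le\mu(w)\,\mathrm{FLR}_w\le\alpha\mu(w).
$$

Apply Lemma A.6 with $z_x=\eta_x\mathbb Er_x-\alpha$ to get $\sum_xu(\eta_x)(\eta_x\mathbb Er_x-\alpha)\le0$.

Let $\mathbb E_j$ denote expectation when the $\eta_x$ are drawn independently from $\pi_j$. Averaging the last inequality under $\pi_1$ and using $u\le2$ gives

$$
0\ge g-2c-2\,\mathbb E_1[1-\mu(R)].
$$

Therefore $\mathbb E_1[1-\mu(R)]\ge2c$.

*Step 3: The priors are hard to distinguish.* Condition on the sampled items. If no point of $S$ occurs more than $K$ times, the labels have the same law under both priors, because the first $K$ moments agree. The remaining event has probability at most

$$
k\binom n{K+1}k^{-(K+1)}\le\frac{n^{K+1}}{k^K}\le c.
$$

Hence $\mathbb E_0[1-\mu(R)]\ge c$. Some $\eta$ in the support of the first prior attains this bound, and that $\eta$ is at most $\alpha_0$ everywhere. ∎

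### A.5 Proof of Proposition 3.6

(a) Put $k=\min\{s-1,n\}$. Choose points $x_1,\dots,x_{k+1}$ and groups $G_i$ such that $G_i$ contains only $x_i$ among them. Give each of the first $k$ points mass $1/(8n)$, and give the remaining mass to $x_{k+1}$.

Fix $i\le k$. Under $\eta=\mathbf 1_{G_i}$, validity gives $\mathbb P(R\cap G_i\ne\emptyset)\le\alpha$. The calibration laws under this $\eta$ and under $\eta\equiv0$ differ by at most $1/8$ in total variation. Under $\eta\equiv0$, the group is therefore rejected entirely with probability at least $5/8$. Summing over $i\le k$ proves the claim.

(b) Take $k=\min\{d,n\}$ disjoint cells, each of mass $1/(8n)$, and call their union $G$. Let $\mathcal W=\{\mathbf 1_G\}$, and let $\mathcal A$ consist of all unions of cells. Independently make each cell entirely correct or entirely wrong, with equal probability, and set $\eta=0$ elsewhere. Let $A$ be the union of the correct cells.

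Let $z$ be the fraction of $G$ that is accepted and lies in unsampled cells. Given the calibration set and $R$, each unsampled cell is wrong with probability $1/2$. Validity thus gives $\mathbb Ez/2\le\alpha$. Sampled cells make up an expected fraction at most $1/8$ of $G$. Averaging over $\eta$,

$$
\mathbb E\mu(A\setminus R)\ge\Big(\frac12-\alpha-\frac18\Big)\mu(G)\ge\frac{k}{64n}.
$$

Some $\eta$ attains this bound. ∎

### A.6 Proof of Theorem 3.7

(a) The chains do not depend on the labels. By Lemma A.4, all estimates for all chains and rounds are within $2\Delta/3$ of their means, except with probability

$$
2J|\mathcal N|e^{-2\ell}\le\Delta/(3n).
$$

On this accuracy event, every passing chain has $f(v)\le5\Delta/3$ in every round. By (8), $\mathrm{FLP}_w(A_t)\le a+5\Delta/3+\beta_t$. Lemma A.5 then gives

$$
\mathrm{FLR}_w\le a+5\Delta/3+L/J+\Delta/3\le\alpha.
$$

By Lemma A.3, every chain loses total mass at most

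$$
\rho_0=\frac{CJD}{n}\Big(\frac{L^4}{\Delta^4}+\frac\ell{\Delta^2}\Big).
$$

Since $\ell\le C(d+1)L/\Delta$, we can choose the constant in $\rho$ so that $\rho_0+2/n\le\rho$.

Let $A^*\in\mathcal A$ be $\rho$-stable, and take $A\in\mathcal N$ within distance $1/n$ of it. Each set $A_{t+1}\cap A^*$ omits mass at most $\rho$ from $A^*$. By stability and linearity, it contributes at most zero to $f(v)$ for every $v\in\mathcal V(A_t)$. The set $A_{t+1}\setminus A^*$ contributes at most $B/n\le\Delta/3$.

Thus $A$ passes on the accuracy event, and the output then has mass at least $\mu(A^*)-1/n-\rho_0$. The exceptional event costs at most a further $1/n$.

(b) Take $N=8n$ distinct items and single out one item $x_0$. Let $w_1=\mathbf 1_{\{x_0\}}$. Let $w_2$ equal $3(N-1)$ at $x_0$ and 1 elsewhere. Set $\eta(x_0)=0$ and $\eta=2\alpha$ elsewhere. The two FLPs of $\Omega$ are $0$ and $\alpha/2$.

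Changing $\eta(x_0)$ to 1 changes the calibration law by at most $1/8$ in total variation. Validity for $w_1$ therefore gives $\mathbb P(x_0\in R)\le\alpha+1/8\le1/4$. If $R$ is nonempty and omits $x_0$, then $\mathrm{FLP}_{w_2}(R)=2\alpha$, so this event has probability at most $1/2$. Hence $\mathbb P(R\ne\emptyset)\le3/4$. ∎

### A.7 Proof of Proposition 4.1

*Linear families.* On any $p+1$ points, some nonzero vector $z$ is orthogonal to every $w$. If the points were shattered, Lemma A.6 applied to $z$ and $-z$ would make $z$ orthogonal to a full-dimensional box. This is impossible.

*Monotone families.* Every member of the conic hull is nondecreasing. It cannot be at least $1+\gamma$ at one point and at most 1 at a later point.

*Groups.* Sums of isolating indicators, multiplied by 2, give $\dim_\gamma\ge s$. For the upper bound, let $S$ be shattered, with $|S|=k\ge2$.

By [14, Theorem 1.1], for every $\varepsilon\in(0,1)$ there are coefficients $c_x\ge0$, supported on a set $T\subseteq S$ of size at most $Cs\varepsilon^{-2}\log^6k$, such that every group $G$ satisfies

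$$
(1-\varepsilon)|G\cap S|\le\sum_{x\in G\cap S}c_x\le(1+\varepsilon)|G\cap S|.
$$

By Lemma A.6, these linear inequalities extend to all weights in $[1,1+\gamma]^S$. Take $\varepsilon=\gamma/6$. If $|T|\le k/2$, the weights $1$ and $1+\gamma\mathbf 1_{S\setminus T}$ give

$$
(1-\varepsilon)(1+\gamma/2)k\le\sum_xc_x\le(1+\varepsilon)k,
$$

which is false. Hence $k\le Cs\gamma^{-2}\log^6k$, and the stated bound follows.

*Log-linear families.* By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of the cube. Greedy selection gives $k=\lceil e^{p/8}\rceil$ points at pairwise Hamming distance at least $p/4$.

For each selected $x$, the function $u_x(y)=e^{(x\cdot y-p)/2}$ belongs to $\mathcal W^+$. It equals 1 at $x$ and is at most $e^{-p/4}$ at every other selected point. Since $(k-1)e^{-p/4}\le e^{-p/8}\le1/2$, the functions $2\sum_{x\in T}u_x$ shatter the selected points. ∎
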